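# The Optimal Lower-Level Oracle Complexity of Multi-Objective Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective bilevel learning (MOBL), $S$ upper-level objectives share one strongly convex lower-level problem with condition number $\kappa$. The preference-guided method of Zhang et al. (2025) needs $\widetilde O(\kappa^{7/2}\epsilon^{-1}S)$ Hessian-vector products to bring a squared Pareto-stationarity measure below $\epsilon$. We show that, under the same assumptions, the factor $S$ can be replaced by
$$\Xi:=\min\{S^{2/5},\ (\kappa^2/\epsilon)^{1/3}\}.$$
Our deterministic algorithm, weighted-Chebyshev lazy hypergradient descent (WC-LHD), also has a stronger guarantee: its output is approximately stationary for the weighted-Chebyshev scalarization itself. We then prove that every deterministic algorithm with this guarantee needs $\widetilde\Omega(\kappa^{7/2}\epsilon^{-1}\Xi)$ lower-level queries. This determines the deterministic lower-level complexity, up to logarithmic factors, jointly in $S$, $\kappa$ and $\epsilon$.

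## 1 Introduction

**1) Background and motivation:** A model that is trained once and then judged by several criteria leads to the MOBL problem
$$\min_{x\in\mathbb R^p}\ \Phi(x):=[\phi_1(x),\dots,\phi_S(x)],\qquad \phi_s(x):=f^{(s)}(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^q}g(x,y).$$
The $f^{(s)}$ are the upper-level (UL) objectives and $g$ is the lower-level (LL) objective. Most oracle calls go to $g$, because a hypergradient $\nabla\phi_s$ requires a linear solve with $\nabla_y^2g$.

The WC-MHGD algorithm of Zhang et al. (2025) computes all $S$ hypergradients in every iteration. Their main deterministic theorem therefore gives $S$ times the single-objective number of second-order calls. Since the LL problem is shared, we ask how much of this factor is necessary.

**2) Technical challenges:** **First**, a weighted sum of hypergradients costs one linear solve, but the right weights depend on all the hypergradients. Old hypergradients are useful only if the cost of correcting them depends on how much they have changed, and not on their size. **Second**, a lower bound must handle information that persists across iterations, and queries that work on many linear systems at once. It must also exclude spurious stationary points of a maximum of nonconvex functions, while keeping $g$ globally strongly convex with a Lipschitz Hessian.

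**3) Main contributions:**

- WC-LHD uses $\widetilde O(\kappa^{7/2}\epsilon^{-1}\Xi)$ LL queries and the same order of UL gradients as WC-MHGD. It bounds the stationarity measure of Zhang et al. and also certifies alignment with the preference (Theorem 5.4 and Corollary 5.5).
- Its key component is a subspace method whose cost is the $2/3$ power of the error in a stored hypergradient matrix, however large that matrix is (Lemma 5.3).
- We prove a matching lower bound for all deterministic algorithms, even when UL queries are not charged (Theorem 5.6).

## 2 Related Work

The closest work is Zhang et al. (2025), with which Appendix B gives a comparison. Earlier finite-time analyses of MOBL include Fernando et al. (2023), Gu et al. (2023) and Ye et al. (2024). Zhang et al. (2026) treat convex lower levels and obtain a squared KKT residual of $O(S/\sqrt T)$ after $T$ iterations.

For a single objective, Chen, Ji and Zhang (2026) record the upper bound $\widetilde O(\kappa^{7/2}\epsilon^{-1})$ and prove $\Omega(\kappa^{5/2}\epsilon^{-1})$. Here and below, $\epsilon$ bounds a squared norm. For convex functions of smooth maps, the prox-linear method needs $O(\epsilon^{-1})$ full Jacobians or $\widetilde O(\epsilon^{-3/2})$ Jacobian-vector products (Drusvyatskiy and Paquette 2019).

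A single ball–simplex matrix game needs $\widetilde\Theta(\delta^{-2/3})$ matrix-vector products for accuracy $\delta$ (Kornowski and Shamir 2024; Karmarkar, O'Carroll and Sidford 2026). The exponent $2/3$ is theirs, and the $S$-free branch of our upper bound is what one would expect from using such a solver in each iteration. We borrow from Karmarkar et al. the multiscale amortization of weighted Frobenius norms. The $S^{2/5}$ branch needs a solver that tolerates an arbitrarily large known part of the matrix, which we obtain by a different algorithm. We combine it with lazy derivative updates, as in Doikov, Chayti and Jaggi (2023).

Our lower bound uses the resisting rotations and sign-symmetric chains of Carmon et al. (2020), and gates modeled on those of Arjevani et al. (2023). It also uses path-shaped constraints, as in Kornowski and Shamir, and amplification of $x$ through the lower level, as in Chen, Ji and Zhang.

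## 3 Preference-Guided MOBL: A Primer

**1) The scalarization:** Let $S\ge2$. Given a positive preference vector $r$ and a reference point $b\in\mathbb R^S$, the weighted-Chebyshev (WC) objective is
$$\Psi(x):=\max_s\psi_s(x),\qquad \psi_s(x):=r_s(\phi_s(x)-b_s).$$
We normalize $\max_s r_s=1$. This makes the guarantee below stronger than it would be for $r$ in the simplex $\Delta_S^+$. We assume $\Delta_0:=\Psi(x_0)-\inf\Psi<\infty$.

Zhang et al. use $b=0$. The choice $b=\Phi(x_0)$ gives $\Delta_0\le\phi_s(x_0)-\inf\phi_s$ for every $s$. With that choice, $\Psi(x)\le\Psi(x_0)$ means that no objective has become worse.

**2) The optimality criterion:** Let $L_\phi$ be the smoothness constant of the $\phi_s$, given in Section 5.

**Definition 3.1 ($\epsilon$-WC Stationarity).** A point $x$ is $\epsilon$-WC-stationary if some $\lambda\in\Delta_S^+$ satisfies
$$\Big\|\sum_s\lambda_s\nabla\psi_s(x)\Big\|^2\le\epsilon,\qquad \sum_s\lambda_s\big(\Psi(x)-\psi_s(x)\big)\le\frac{\epsilon}{L_\phi}.\tag{1}$$

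The first quantity is $\|\nabla\Phi(x)(r\odot\lambda)\|^2$, which is the one bounded by Zhang et al. By itself it does not enforce the preference, since minimizing any single objective makes it small. The second inequality places the weights on objectives that nearly attain the WC maximum.

The tolerance $\epsilon/L_\phi$ corresponds to the usual Moreau-envelope criterion. Let $\hat x$ minimize $\Psi(\cdot)+L_\phi\|\cdot-x\|^2$ and put $\delta=\|\hat x-x\|$, so the envelope gradient has norm $2L_\phi\delta$.

- Condition (1) and smoothness give $L_\phi\delta^2/2\le\epsilon/L_\phi+\sqrt\epsilon\,\delta$. Hence $2L_\phi\delta\le6\sqrt\epsilon$.
- Conversely, if $2L_\phi\delta\le\sqrt\epsilon$, the optimality condition shows that $\hat x$ satisfies (1).

Both of our theorems therefore apply to that criterion as well.

**3) The oracles:** A UL query returns the values and gradients of all $f^{(s)}$ at a point. An LL query returns $g$, $\nabla g$, and the product of the full Hessian $\nabla^2g$ with a chosen direction.

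For the upper bound we use finer counts. $\mathsf{Gc}(f,\epsilon)$ and $\mathsf{Gc}(g,\epsilon)$ count individual gradients, $\mathsf{HV}(g,\epsilon)$ counts products with $\nabla_y^2g$, and $\mathsf{JV}(g,\epsilon)$ counts products with $\nabla^2_{xy}g$ or its transpose. Each transposed product can be replaced by a difference of two gradients (Appendix D.2), so no new oracle is required.

## 4 The Proposed WC-LHD Algorithm

### 4.1 Preliminaries

**1) The basic idea:** We store the full hypergradient matrix once every $m$ iterations, at the price of $S$ linear solves. In between, its rows drift by $O(m\sqrt\epsilon)$. We show that this drift can be handled with $\widetilde O(m^{2/3})$ solves per iteration. The average cost $S/m+m^{2/3}$ is of order $S^{2/5}$ when $m\approx S^{3/5}$.

**2) Products with the hypergradient matrix:** Let $y_k\approx y^*(x_k)$, and let $\mathcal P$ be a polynomial approximating $1/t$ on the spectrum of $\nabla_y^2g$. Define $J_k\in\mathbb R^{S\times p}$ implicitly by its rows
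$$r_s\big(\nabla_xf^{(s)}-\nabla_{xy}^2g\ \mathcal P(\nabla_y^2g)\,\nabla_yf^{(s)}\big),\tag{2}$$
with all derivatives evaluated at $(x_k,y_k)$. Given the UL gradients, a *reverse product* $J_k^\top\lambda$ or a *forward product* $J_kd$ needs one application of $\mathcal P(\nabla_y^2g)$ and one mixed product, whatever $S$ is.

### 4.2 The Deterministic WC-LHD Algorithm

Let $G$ bound the norms $\|\nabla\phi_s\|$, and set
$$\alpha=\sqrt\epsilon/6,\qquad R=\alpha/L_\phi,\qquad m=\min\{\lceil S^{3/5}\rceil,\ 1+G/\alpha\}.$$
Let $T\ge4$ be the least integer with $T^{3/2}\ge200\,m\ln S\,\log_2T$, so that $T=\widetilde O(m^{2/3})$. Put $\beta=8\ln S/T$ and $\mathcal E(\lambda)=\sum_s\lambda_s\ln(S\lambda_s)\in[0,\ln S]$.

> **Algorithm 1: WC-LHD.** Set $\hat J=0$. For $k=0,1,\dots$:
>
> 1. Compute $y_k$ and choose $\mathcal P$ so that each $\tilde\psi_s:=r_s(f^{(s)}(x_k,y_k)-b_s)$ is within $\alpha R/16$ of $\psi_s(x_k)$, and row $s$ of $J_k$ is within $\alpha/16$ of $\nabla\psi_s(x_k)$.
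> 2. Set $a_s=(\max_{s'}\tilde\psi_{s'}-\tilde\psi_s)/R$.
> 3. If $m=\lceil S^{3/5}\rceil$ and $m$ divides $k$, compute $\hat J=J_k$ by $S$ reverse products.
> 4. Run Algorithm 2 on $(J_k,\hat J,a)$. If it returns weights, output $x_k$ and stop. If it returns a direction $d$, set $x_{k+1}=x_k+Rd$.

> **Algorithm 2: Descend or certify.** The input is $(J,\hat J,a)$. Set $V_0=\{0\}$ and $Z_0=0$, and let $P_t$ be the orthogonal projector onto $V_t$. For $t=0,\dots,T$:
>
> 1. Let $\mathcal C_t=\{\lambda\in\Delta_S^+:\langle a,\lambda\rangle+\|Z_t^\top\lambda\|\le\alpha\}$. If it is empty, return $d\in V_t$ with $\|d\|\le1$ and $Z_td\le a-\alpha\mathbf 1$.
> 2. Let $p_t$ minimize $\mathcal E$ over $\mathcal C_t$, and put $\mathcal E_t=\mathcal E(p_t)$. If $t=T$, leave the loop.
> 3. Let $\lambda_t$ minimize $\|(I-P_t)\hat J^\top\lambda\|$ over $\{\lambda\in\mathcal C_t:\mathcal E(\lambda)\le\mathcal E_t+\beta\}$.
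> 4. Set $V_{t+1}=V_t+\operatorname{span}\{\hat J^\top\lambda_t,J^\top\lambda_t\}$ and extend the orthonormal basis $(q_i)$ of $V_t$ to $V_{t+1}$.
> 5. For each new $q_i$, compute $z_i\approx Jq_i$ with entrywise error at most $\alpha/(16\sqrt T)$. Set $Z_{t+1}=\sum_iz_iq_i^\top$.
>
> Return the average $\bar\lambda$ of the $\lambda_t$ over $\mathcal I=\{1\le t<T:\mathcal E_{t+1}-\mathcal E_{t-1}\le\beta\}$.

Two remarks explain the design.

**1)** Steps 1–3 are explicit convex programs and make no oracle calls. We count oracle calls only, and make no claim about arithmetic cost.

**2)** The sets $\mathcal C_t$ shrink, so their entropy projections $p_t$ move little in total. This lets us measure $J-\hat J$ in one weighted Frobenius norm throughout the run.

## 5 WC-Stationarity Convergence Analysis

We use the deterministic assumptions of Zhang et al. (2025).

**Assumption 5.1 (LL Objective Function).** Each $g(x,\cdot)$ is $\mu_g$-strongly convex.

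**Assumption 5.2 (Smoothness).** Each $f^{(s)}$ is $M$-Lipschitz. The gradients $\nabla f^{(s)}$ and $\nabla g$ are $L$-Lipschitz. The blocks $\nabla_{xy}^2g$ and $\nabla_y^2g$ are $\tau$-Lipschitz and $\rho$-Lipschitz, respectively.

Define
$$\kappa=\frac L{\mu_g},\qquad G=(1+\kappa)M,\qquad L_\phi=(1+\kappa)\Big((1+\kappa)L+\frac{M(\tau+\rho\kappa)}{\mu_g}\Big).$$
The notation $\widetilde O$ hides logarithms of $S$, $1/\epsilon$, the problem constants and the initial LL error.

**1) Convergence rate of WC-LHD:** The analysis rests on the following lemma.

**Lemma 5.3 (Descent or Certificate).** Suppose that $a\ge0$ and that every row of $J-\hat J$ has norm at most $m\alpha$. Algorithm 2 uses at most $3T$ products with $J$ or $J^\top$, and returns one of the following:

- a direction $d$ with $\|d\|\le1$ and $(Jd)_s\le a_s-7\alpha/8$ for all $s$;
- weights $\bar\lambda\in\Delta_S^+$ with $\|J^\top\bar\lambda\|\le5\alpha$ and $\langle a,\bar\lambda\rangle\le\alpha$.

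**Theorem 5.4 (Finite-Time Convergence of WC-LHD).** Under Assumptions 5.1 and 5.2, Algorithm 1 stops within $K=1+192L_\phi\Delta_0/\epsilon$ iterations. Its output $x$ is $\epsilon$-WC-stationary and satisfies $\Psi(x)\le\Psi(x_0)$. It uses $\widetilde O((K+m)m^{2/3})$ forward and reverse products in total.

**Corollary 5.5 (Oracle Complexity of WC-LHD).** Treat $M,L,\tau,\rho,\Delta_0$ as constants and let $\epsilon\le1$. Then
$$\mathsf{Gc}(f,\epsilon)=O(\kappa^3\epsilon^{-1}S),\qquad \mathsf{Gc}(g,\epsilon)=\widetilde O(\kappa^{7/2}\epsilon^{-1}),$$
$$\mathsf{JV}(g,\epsilon)=\widetilde O(\kappa^3\epsilon^{-1}\Xi),\qquad \mathsf{HV}(g,\epsilon)=\widetilde O(\kappa^{7/2}\epsilon^{-1}\Xi).$$

**2) Optimality of WC-LHD:** The total number of LL queries cannot be reduced by more than logarithmic factors.

**Theorem 5.6 (Matching Lower Bound).** There are absolute constants $L_0$ and $C$ with the following property. Let $S,\kappa\ge C$, let $0<\epsilon\le1/C$, and let $Q_f$ be any positive integer. In sufficiently large dimensions $p,q$, consider a deterministic algorithm that makes at most $Q_f$ UL queries and at most
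$$\frac{\kappa^{7/2}\,\epsilon^{-1}\,\Xi}{\log_2^C(\kappa/\epsilon)}$$
LL queries. There is an instance satisfying Assumptions 5.1 and 5.2, with
$$M=L=\tau=\rho=L_0,\quad \mu_g=L_0/\kappa,\quad r=\mathbf 1,\quad b=0,\quad x_0=0,\quad \Delta_0\le1,$$
on which no point within distance $\sqrt\epsilon/L_\phi$ of the output is $\epsilon$-WC-stationary.

Thus the cost grows as $S^{2/5}$ until $S\approx(\kappa^2/\epsilon)^{5/6}$. Beyond that point it is $\widetilde\Theta(\kappa^{25/6}\epsilon^{-4/3})$.

## 6 Conclusion

The deterministic LL complexity of preference-aligned MOBL is $\widetilde\Theta(\kappa^{7/2}\epsilon^{-1}\min\{S^{2/5},(\kappa^2/\epsilon)^{1/3}\})$. Our results concern exact oracles. The lower bound is for high dimensions and makes no claim about randomized algorithms.

## Appendix A: Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced norm of a multilinear map. Square roots of vectors are entrywise, and $[N]=\{1,\dots,N\}$. The letter $C$ denotes an absolute constant that may change between occurrences. Symbols introduced in Appendix D.3, including $k$, $m$ and $a$, are local to it.

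## Appendix B: Comparison between WC-LHD and existing algorithms

Every entry is to be multiplied by $\epsilon^{-1}$, and logarithms are omitted.

| Algorithm | Guarantee | $\mathsf{Gc}(f)$ | $\mathsf{Gc}(g)$ | $\mathsf{JV}$ | $\mathsf{HV}$ |
|---|---|---|---|---|---|
| WC-MHGD, Neumann series | first part of (1) | $\kappa^3S$ | $\kappa^4$ | $\kappa^4S$ | $\kappa^4S$ |
| WC-MHGD, conjugate gradient | first part of (1) | $\kappa^3S$ | $\kappa^4$ | $\kappa^3S$ | $\kappa^{7/2}S$ |
| **WC-LHD** | both parts of (1) | $\kappa^3S$ | $\kappa^{7/2}$ | $\kappa^3\Xi$ | $\kappa^{7/2}\Xi$ |

The gain in $\mathsf{Gc}(g)$ is standard Nesterov acceleration. The new gains are in the last two columns.

## Appendix C: Geometric interpretation of the hard instance

The instance is a sequence of $N$ stages. To pass a stage, an algorithm must move along the kernel of $k$ steep linear constraints, which it discovers one at a time. Each discovery costs $n\approx\sqrt\kappa$ queries, for a total of $Nkn$.

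The constraints need slope $m\approx k^{3/2}$, and smoothness allows such constraints to be replaced only once every $m$ stages. A window of $m$ stages uses about $mk$ objectives, and the next window reuses them. Hence $S\approx k^{5/2}$.

## Appendix D: Theoretical proofs

### D.1 Proof of Lemma 5.3

Write $E=J-\hat J$, with rows $E_s$, and $\varrho=m\alpha$. There are at most $T$ reverse and $2T$ forward products.

Since $\dim V_t\le2T$, the rows of $Z_t-JP_t$ have norm at most $\alpha/8$. The norm $\|Z_t^\top\lambda\|$ is nondecreasing in $t$. Therefore the sets $\mathcal C_t$ are nested, and
$$\|P_tJ^\top\lambda\|\le2\alpha\qquad\text{for }\lambda\in\mathcal C_t.\tag{3}$$

If $\mathcal C_t$ is empty, then $\min_{\lambda\in\Delta_S^+}\max_{d\in V_t,\|d\|\le1}\langle\lambda,a-Z_td\rangle>\alpha$. The minimax theorem supplies the direction in Step 1, and it satisfies the first conclusion. Assume from now on that $\mathcal C_T$ is nonempty.

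**Step 1: The weights have a small envelope.** We use the Pythagorean inequality for entropy projection onto a convex set (Csiszár 1975), together with the standard bound of squared Hellinger distance by KL divergence:
$$\|\sqrt\lambda-\sqrt{p_t}\|^2\le\mathrm{KL}(\lambda\|p_t)\le\mathcal E(\lambda)-\mathcal E_t\qquad(\lambda\in\mathcal C_t).\tag{4}$$

Let $\bar p_s=\max_tp_{t,s}$. We bound it by the Rademacher–Menshov chaining argument. For $(i+1)2^j\le T$, put $\delta_{i,j}=\sqrt{p_{(i+1)2^j}}-\sqrt{p_{i2^j}}$. By (4) and telescoping, $\sum_i\|\delta_{i,j}\|^2\le\ln S$ for each $j$.

The binary expansion of $t$ expresses $\sqrt{p_t}-\sqrt{p_0}$ using at most one increment per scale. Hence $\sqrt{\bar p_s}\le\sqrt{p_{0,s}}+\sum_j(\sum_i\delta_{i,j,s}^2)^{1/2}$. Taking Euclidean norms gives
$$\|\bar p\|_1^{1/2}\le1+(1+\log_2T)\sqrt{\ln S}.\tag{5}$$

Let $Q_t=P_{t+1}-P_t$ and $e_t^2=\sum_s\bar p_s\|Q_tE_s\|^2$. The $Q_t$ have mutually orthogonal ranges, so
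$$\sum_te_t^2\le\varrho^2\|\bar p\|_1.\tag{6}$$

**Step 2: The residual is small for $t\in\mathcal I$.** Since $\sum_t(\mathcal E_{t+1}-\mathcal E_{t-1})\le2\ln S$, we have $|\mathcal I|\ge T-1-T/4\ge T/2$.

Fix $t\in\mathcal I$. Each $\lambda\in\{\lambda_{t-1},\lambda_t,p_{t+1}\}$ lies in $\mathcal C_{t-1}$ and has $\mathcal E(\lambda)\le\mathcal E_{t-1}+2\beta$. Use the entrywise identity $\lambda-p=(\sqrt\lambda-\sqrt p)^2+2\sqrt p(\sqrt\lambda-\sqrt p)$ with $p=p_{t-1}$. By (4) and Cauchy–Schwarz,
$$\|Q_tE^\top(\lambda-p_{t-1})\|\le2\beta\varrho+2\sqrt{2\beta}\,e_t.$$
Also $Q_tE^\top\lambda_{t-1}=0$, because $E^\top\lambda_{t-1}\in V_t$. It follows that
$$\max\{\|Q_tE^\top\lambda_t\|,\ \|Q_tE^\top p_{t+1}\|\}\le B_t:=4\beta\varrho+4\sqrt{2\beta}\,e_t.$$

Let $\hat g=(I-P_t)\hat J^\top\lambda_t$, which lies in the range of $Q_t$. The point $p_{t+1}$ is feasible for the problem defining $\lambda_t$, so optimality gives $\|\hat g\|^2\le\langle\hat g,\hat J^\top p_{t+1}\rangle$. Applying (3) at time $t+1$ yields
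$$\|\hat g\|\le\|Q_t\hat J^\top p_{t+1}\|\le2\alpha+B_t.$$
Thus $\|Q_tJ^\top\lambda_t\|\le2\alpha+2B_t$.

**Step 3: Averaging.** We have $J^\top\lambda_t=P_tJ^\top\lambda_t+Q_tJ^\top\lambda_t$, and the second terms are mutually orthogonal. By (3), (6) and then (5),
$$\|J^\top\bar\lambda\|\le2\alpha+\frac{2\alpha+8\beta\varrho}{\sqrt{T/2}}+\frac{16\varrho\sqrt{2\beta\|\bar p\|_1}}{T}\le4\alpha+\frac{200\,\varrho\ln S\log_2T}{T^{3/2}}\le5\alpha.$$
Finally, $\langle a,\lambda_t\rangle\le\alpha$ for every $t$. ∎

### D.2 Proof of Theorem 5.4 and Corollary 5.5

**Implementing Step 1.** The map $(x,y)\mapsto\nabla_xf^{(s)}-\nabla^2_{xy}g(\nabla_y^2g)^{-1}\nabla_yf^{(s)}$ has norm at most $G$. By the product rule, its Lipschitz constant is at most
$$L+\tau M/\mu_g+L\rho M/\mu_g^2+\kappa L=L_\phi/(1+\kappa).$$
Since $y^*$ is $\kappa$-Lipschitz, every $\psi_s$ is $L_\phi$-smooth.

It therefore suffices to have
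$$\|y_k-y^*(x_k)\|\le\min\Big\{\frac{\alpha R}{16M},\frac{\alpha}{32L_\phi}\Big\},\qquad \max_{t\in[\mu_g,L]}|1-t\mathcal P(t)|\le\frac\alpha{32\kappa M}.$$
Nesterov's method achieves the first bound with $\widetilde O(\sqrt\kappa)$ gradients. It is started from the previous LL iterate, and $y^*$ moves by at most $\kappa R$ per iteration. A Chebyshev polynomial of degree $\widetilde O(\sqrt\kappa)$ achieves the second bound.

For a unit vector $d$, the quotient $(\nabla_yg(x+\delta d,y)-\nabla_yg(x,y))/\delta$ is within $\tau\delta/2$ of $(\nabla^2_{xy}g)^\top d$. For small $\delta$, it can replace the transposed product within the tolerance of Algorithm 2.

**The stored matrix is accurate enough.** If $m=\lceil S^{3/5}\rceil$, the last refresh was at most $m-1$ steps ago. The rows of $J_k-\hat J$ then have norm at most $(m-1)L_\phi R+\alpha/8\le m\alpha$. Otherwise $\hat J=0$, and the rows have norm at most $G+\alpha=m\alpha$. Lemma 5.3 applies in both cases.

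**Descent and termination.** Step 1 gives $|Ra_s-(\Psi(x_k)-\psi_s(x_k))|\le\alpha R/8$. If a direction is returned, then for every $s$,
$$\psi_s(x_{k+1})\le\psi_s(x_k)+R\Big(a_s-\frac{7\alpha}8+\frac\alpha{16}\Big)+\frac{\alpha R}2\le\Psi(x_k)-\frac{3\alpha R}{16}=\Psi(x_k)-\frac\epsilon{192L_\phi}.$$
This happens at most $192L_\phi\Delta_0/\epsilon$ times. If weights are returned, then
$$\Big\|\sum_s\bar\lambda_s\nabla\psi_s(x_k)\Big\|\le5\alpha+\frac\alpha{16}\le\sqrt\epsilon,\qquad \sum_s\bar\lambda_s(\Psi-\psi_s)(x_k)\le\frac{9\alpha R}8\le\frac\epsilon{L_\phi}.$$

**Counting.** The refreshes, when they occur, use at most $S(1+K/m)\le(m+K)m^{2/3}$ products. Algorithm 2 uses at most $3TK$ products in total. Each product costs one $\mathsf{JV}$ call and $\widetilde O(\sqrt\kappa)$ $\mathsf{HV}$ calls, and each iteration uses $O(S)$ UL gradients.

Under the conventions of the corollary, $L_\phi=O(\kappa^3)$, $K+m=O(\kappa^3/\epsilon)$ and $m^{2/3}=O(\Xi)$. ∎

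### D.3 Proof of Theorem 5.6

We first construct a single-level landscape, and then a quadratic network that generates its linear constraints. We realize both as a bilevel problem, and finally describe the resisting oracle.

#### Parameters

Fix a $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0<\sigma'\le2$ on $(0,1)$. Define the absolute constants
$$\epsilon_0=\sigma(0.01)/3,\qquad c_1=\tfrac14\min_{[1/4,3/4]}\sigma',\qquad \Lambda=19/c_1.$$
Let $L_0\ge1$ and $C_1$ be the absolute constants of Lemma D.5 below. Put $S'=\lfloor S/2\rfloor$ and $\Gamma=\log_2^{C_2}(\kappa/\epsilon)$, with $C_2$ chosen shortly.

Let $n$ and $\bar G$ be the largest powers of two with
$$n^2\le\frac\kappa{8L_0},\qquad \bar G\le\frac{\epsilon_0n^2}{\Gamma^2\sqrt\epsilon},\tag{7}$$
and set $N=n^2\bar G^2$. Let $k$ be the largest integer with
$$2^{19}k^{3/2}\le\min\{\bar G,\ S'/(10(k+1))\},$$
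and let $m$ be the least power of two that is at least $2^{18}k^{3/2}$. If the constant in the theorem is large enough, then $4\le n\le\bar G$, $k\ge1$, and
$$m\le\bar G,\qquad 10m(k+1)\le S',\qquad k\ge\min\{S^{2/5},\bar G^{2/3}\}/C.\tag{8}$$

Define powers of two $1=\ell_1<\dots<\ell_{D+1}=N$ by
$$\ell_{d+1}=\min\{2\ell_d^2,\ \bar G\ell_d,\ N\},$$
where $m$ is also included in the minimum while $\ell_d<m$. Thus $m$ is one of the $\ell_d$.

There are at most $1+\log_2\log_2\bar G$ squaring steps. Since $N\le\bar G^4$, there are at most four multiplications by $\bar G$, and at most two other steps. So $D\le\log_2\log_2(\kappa/\epsilon)+7$, and an absolute choice of $C_2$ ensures
$$\Gamma\ge C_1(D+1)\Lambda^D.\tag{9}$$

#### The landscape

The variables are $\xi=(z,w)$, where $z\in\mathbb R^N$ and $w=(w_t)_{t\in[N]}$ with $w_t=(w_{t,0},\dots,w_{t,k})$.

A *block of level $d$* is an interval $\{i\ell_d+1,\dots,(i+1)\ell_d\}\subseteq[N]$. The blocks form a tree with root $[N]$. Blocks of length $1$ are *stages*, and blocks of length $m$ are *windows*. Write $z_I=z_{\max I}$.

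A non-root block $I$ of level $d$ has the *gate*
$$\Theta_I=\sigma\Big(\frac{|z_{I^-}|}{\ell_d}-2\Big)\ \sigma\Big(1-\sum_{I'\succeq I}\sigma\Big(\frac{|z_{I'}|}{\ell_d}-1\Big)\Big).$$
Here $I^-$ is the preceding sibling, and the first factor is omitted for a first child. The sum runs over $I$ and its later siblings. Let $\Pi_I$ be the product of the gates of $I$ and its non-root ancestors, with $\Pi_{[N]}=1$.

Positivity of $\Theta_I$ requires $|z_{I^-}|>2\ell_d$ (if $I^-$ exists) and $|z_{I'}|<2\ell_d$ for all $I'\succeq I$. So at any point at most one sibling has a positive gate, and at most one block per level has $\Pi_I>0$. Wherever a gate is zero, all its derivatives are zero too.

Define the smooth nondecreasing *latches* and *ramps*
$$\mathrm{la}_d(\zeta)=\Lambda^d\ell_d\operatorname{sgn}(\zeta)\,\sigma\Big(\frac{|\zeta|}{4\ell_d}\Big),\qquad \mathrm{ra}_d(\zeta)=\sigma\Big(\frac{|\zeta|}{\ell_d}-1\Big)\,\ell_{d+1}\tanh\frac\zeta{\ell_{d+1}}.$$
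They satisfy $\mathrm{la}_d'\ge c_1\Lambda^d$ for $\ell_d\le|\zeta|\le3\ell_d$, and $\mathrm{ra}_d'\ge0.4$ for $2\ell_d\le|\zeta|\le\ell_{d+1}$.

For a stage $t$, and for a block $I$ of level $d+1$, put
$$H_{\{t\}}=-\sin w_{t,0}-\sigma(w_{t,k})(1+\sin z_t),$$
$$H_I=\sum_{I'\text{ child of }I}\big[\Theta_{I'}H_{I'}-\mathrm{la}_d(z_{I'})\big]-\mathrm{ra}_d(z_I).$$

Next let $\alpha_0=\alpha_k=k^{-1/2}$ and $\alpha_j=1$ otherwise. Define
$$(Aw_t)_j=\alpha_jw_{t,j}-\alpha_{j-1}w_{t,j-1}\qquad(j\in[k]).$$
The kernel of $A$ is spanned by the vector $\mathbf k$ with entries $\mathbf k_j=1/(\sqrt k\alpha_j)$. It has $\mathbf k_0=\mathbf k_k=1$ and $\|\mathbf k\|^2\le3$. Telescoping gives $w_{t,j}/\mathbf k_j\le w_{t,k}+k^{3/2}\|Aw_t\|_\infty$, and hence
$$\langle\mathbf k,w_t\rangle\le\|\mathbf k\|^2\big(w_{t,k}+k^{3/2}\|Aw_t\|_\infty\big).\tag{10}$$

For a window $W$, write $w_W=(w_t)_{t\in W}$. A linear map $B_W$ from these variables to $\mathbb R^{S'}$ is *admissible* if:

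- $\|B_W\|\le1$;
- $B_Ww_W$ depends only on $(Aw_t)_{t\in W}$;
- $\|B_Ww_W\|_\infty\ge\|Aw_t\|_\infty/60$ for all $t\in W$.

Define
$$c(z,u)=\sum_W\Pi_W(z)\frac{m\,u_W}{\sqrt{1+\|u_W\|^2/m^2}}\in\mathbb R^{S'}.$$
With $u_W=B_Ww_W$, the normalized objectives are
$$\bar\psi_{\pm,s}(\xi)=10\sqrt{1+\|w\|^2}+H_{[N]}\pm c_s\qquad(s\in[S']).$$
If $S$ is odd, one objective is repeated.

**Lemma D.1 (No Early Stationary Point).** Let all $B_W$ be admissible and let $|z_N|<N$. No $\lambda\in\Delta_S^+$ satisfies both
$$\Big\|\sum_i\lambda_i\nabla\bar\psi_i\Big\|\le\epsilon_0\qquad\text{and}\qquad\max_i\bar\psi_i-\sum_i\lambda_i\bar\psi_i\le1.$$

*Proof.* Suppose such a $\lambda$ exists. For some $\nu$ with $\|\nu\|_1\le1$, the function $\mathcal L=\sum_i\lambda_i\bar\psi_i$ equals $10\sqrt{1+\|w\|^2}+H_{[N]}+\nu^\top c$. At the given point, $\|\nabla\mathcal L\|\le\epsilon_0$ and $\|c\|_\infty\le1+\nu^\top c$.

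*Step 1: $w$ and $c$ are bounded.* At most one stage has $\Pi_{\{t\}}>0$, so $\|\nabla_wH_{[N]}\|\le5$. At most one window $W$ contributes to $c$. Therefore $\langle w,\nabla_w(\nu^\top c)\rangle=\theta\,\nu^\top c$, where $\theta=(1+\|u_W\|^2/m^2)^{-1}$, or $\theta=1$ if no window contributes.

Taking the inner product of $\nabla_w\mathcal L$ with $w$ gives
$$\frac{10\|w\|^2}{\sqrt{1+\|w\|^2}}+\theta\,\nu^\top c\le6\|w\|.$$
Since $\nu^\top c\ge-1$ and $10/\sqrt2>7$, this forces $\|w\|<1$. Then $\theta\ge1/2$, so $\nu^\top c\le12$ and $\|c\|_\infty\le13$.

*Step 2: Two bounds on blocks.* Define $\tilde H_I$ by the recursion for $H_I$, but add $m\,\nu^\top u_W/\sqrt{1+\|u_W\|^2/m^2}$ at each window $W$. Then $\tilde H_{[N]}=H_{[N]}+\nu^\top c$. At our point, each added term has absolute value at most $m$. For a block $I$ of level $d$,
$$|\tilde H_I|\le4\Lambda^{d-1}\ell_d.\tag{11}$$
This holds for stages, and the induction step is $4\Lambda^{d-1}\ell_d+(\Lambda^d+2)\ell_{d+1}\le4\Lambda^d\ell_{d+1}$. The same induction bounds $|H_I|$ at every point.

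Moreover,
$$\partial\tilde H_I/\partial z_I\le1\qquad\text{if }|z_I|\ge\ell_d.\tag{12}$$
Indeed, $z_I$ enters the gates inside $\tilde H_I$ only through $\sigma(|z_I|/\ell_{d'}-1)$ with $d'<d$. These terms have zero derivative because $\ell_d\ge2\ell_{d'}$. Latches and ramps contribute nonpositive amounts, and the stage term contributes at most $1$.

*Step 3: Descending the tree.* Call $I$ *live* if $|z_I|<|I|$ and $\Pi_I\equiv1$ near our point. The root is live. If $I$ is live, then locally $\mathcal L$ equals $\tilde H_I$, minus some latches and ramps, plus a function of $w$ alone. Thus $\partial_{z_t}\mathcal L\le\partial_{z_t}\tilde H_I$ for all $t$.

Let $I$ be live of level $d+1$. Suppose a child $I'$ has $\ell_d\le|z_{I'}|\le3\ell_d$. At most one child gate has a nonzero derivative, and its partial derivatives are bounded by $4/\ell_d$. By (11) and (12),
$$\partial\mathcal L/\partial z_{I'}\le-c_1\Lambda^d+16\Lambda^{d-1}+1\le-2,$$
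which is impossible. So every child has $|z_{I'}|<\ell_d$ or $|z_{I'}|>3\ell_d$.

If the last child has $|z_I|>3\ell_d$, all child gates vanish locally. The ramp then gives $\partial\mathcal L/\partial z_I\le-0.4$, which is also impossible.

Now take the child following the last child with $|z_{I'}|>3\ell_d$, or the first child if there is none. Its gate is identically $1$ near our point, and it is live. Iterating, we reach a live stage $t$.

*Step 4: The live stage.* By admissibility, moving $w_t$ along $\mathbf k$ does not change $c$. The derivative of $\mathcal L$ in that direction gives
$$\frac{10\langle\mathbf k,w_t\rangle}{\sqrt{1+\|w\|^2}}\ge\cos w_{t,0}+\sigma'(w_{t,k})(1+\sin z_t)-\sqrt3\,\epsilon_0\ge\frac12.$$
So $\langle\mathbf k,w_t\rangle\ge0.05$.

The window containing $t$ has $\Pi_W=1$, so $13\ge\|c\|_\infty\ge m\|Aw_t\|_\infty/(60\sqrt2)$. Since $m\ge2^{18}k^{3/2}$, we get $k^{3/2}\|Aw_t\|_\infty\le0.005$. Then (10) yields $w_{t,k}\ge0.01$.

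Finally $|z_t|<1$, so $\partial_{z_t}\mathcal L\le-\sigma(0.01)\cos1<-\epsilon_0$. This is a contradiction. ∎

To realize the landscape in the lower level, we split it by scale. For $d\in[D]$, let
$$P_d=10\sqrt{\ell_d^2+\|w\|^2}-10\sqrt{\ell_{d+1}^2+\|w\|^2}-\sum_{I\text{ of level }d+1}\Pi_I\Big[\mathrm{ra}_d(z_I)+\sum_{I'\text{ child of }I}\mathrm{la}_d(z_{I'})\Big],$$
and add $\sum_t\Pi_{\{t\}}H_{\{t\}}$ to $P_1$. Unrolling the recursion gives
$$\bar\psi_{\pm,s}=10\sqrt{N^2+\|w\|^2}+\sum_dP_d\pm c_s.\tag{13}$$
Call $P_1,\dots,P_D,c$ the *pieces*, with *scales* $\ell_1,\dots,\ell_D,m$. Here $c$ is regarded as a function of the independent variables $(z,u)$.

**Lemma D.2 (Derivative Bounds).** A piece $P$ of scale $\ell$ satisfies, everywhere,
$$\|\nabla^jP\|\le C\Lambda^D\min\{\ell,\bar G\}\,\ell^{1-j}\qquad(j=0,1,2,3).$$

*Proof.* Let $\varphi(\zeta)=\sigma(|\zeta|-1)$ and $\Sigma=\sum_i\varphi(\zeta_i)$. Since $\varphi\ge0$ has a bounded second derivative, $(\varphi')^2\le C\varphi$. Thus $\|\nabla\Sigma\|\le C$ wherever $\Sigma\le1$. The second and third derivatives of $\Sigma$ are diagonal with bounded entries.

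So $\sigma(1-\Sigma)$ has derivatives of orders up to three bounded independently of dimension. Consequently $\|\nabla^j\Theta_I\|\le C\ell_d^{-j}$ at level $d$. Gates take values in $[0,1]$ and $\sum_{d'\ge d}\ell_{d'}^{-1}\le2/\ell_d$, so the product rule gives $\|\nabla^j\Pi_I\|\le C\ell_d^{-j}$.

At any point, only one block per level contributes to a piece or its derivatives. The bracket in $P_d$ has $j$-th derivative at most $C\Lambda^d\ell_{d+1}\ell_d^{-j}$. The same bound holds for the difference of square roots and, when $d=1$, for the stage term. Now use $\ell_{d+1}\le2\min\{\ell_d,\bar G\}\ell_d$.

The fraction in $c$ has $j$-th derivative at most $Cm^{2-j}$, and $m\le\bar G$. ∎

#### The network

Each window $W$ has a sequence of *operations* $o=1,\dots,\bar o$. For each $(t,j)$ with $t\in W$ and $0\le j\le k$, in lexicographic order, there is one *injection* of $w_{t,j}$. If $j<k$, it is followed by $2n$ *delays*.

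Operation $o$ has a unit vector $e_o\in\mathbb R^{S'}$, a damping factor $\omega_o$ and an input $\iota_o$:

- A delay has $\omega_o=1-1/n$ and $\iota_o=0$.
- An injection has $\omega_o=1/2$ and $\iota_o=\theta_ow_{t,j}/\sqrt n$, for a gain $0\le\theta_o\le1/2$.

The window has its own variables $u_W,\pi_0\in\mathbb R^{S'}$ and $\zeta\in\mathbb R^{\bar o}$. Define the linear expressions
$$\gamma_o=\langle e_o,\pi_{o-1}\rangle,\qquad \pi_o=\pi_{o-1}+(\zeta_o-\gamma_o)e_o,\qquad R_o=\gamma_o-\omega_o\zeta_o-\iota_o,$$
and the quadratic form
$$\mathcal Q_W=\tfrac12\Big(\|u_W/\sqrt n-\pi_0\|^2+\sum_oR_o^2+\|\pi_{\bar o}\|^2\Big).$$
Let $F_o=I-(1-\omega_o)e_oe_o^\top$ and $T_o=F_1\cdots F_o$, with $T_0=I$. Let $B_W$ be the matrix whose column for the input of injection $o$ is $\theta_oT_{o-1}e_o$.

**Lemma D.3 (Conditioning).** For all choices of the $e_o$ and $\theta_o$, we have $\|\nabla^2\mathcal Q_W\|\le C$ and
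$$\|u_W\|^2+\|\pi_0\|^2+\|\zeta\|^2\le3\|w_W\|^2+6n^2\mathcal Q_W.\tag{14}$$
For every $w_W$, the form $\mathcal Q_W$ has a zero with $u_W=B_Ww_W$. Moreover, $\|B_W\|\le1$.

*Proof.* Since $\|\pi_o\|^2=\|\pi_{o-1}\|^2-\gamma_o^2+\zeta_o^2$,
$$\|\pi_0\|^2+\|\zeta\|^2=\|\pi_{\bar o}\|^2+\sum_o\gamma_o^2.$$
This identity gives the bound on the Hessian.

Convexity of the square gives $\gamma_o^2\le(1-1/n)\zeta_o^2+nR_o^2$ for a delay. For an injection it gives
$$\gamma_o^2\le\tfrac12\zeta_o^2+4\iota_o^2+4R_o^2\le(1-1/n)\zeta_o^2+w_{t,j}^2/n+nR_o^2.$$
Substituting into the identity and multiplying by $n$,
$$n\|\pi_0\|^2+\|\zeta\|^2\le\|w_W\|^2+n\|\pi_{\bar o}\|^2+n^2\sum_oR_o^2.\tag{15}$$
Together with $\|u_W\|^2\le2n\|\pi_0\|^2+2n\|u_W/\sqrt n-\pi_0\|^2$, this proves (14).

To find a zero, start from $\pi_{\bar o}=0$ and work backwards with $\zeta_o=\langle e_o,\pi_o\rangle$ and $\pi_{o-1}=F_o\pi_o+\iota_oe_o$. Then set $u_W=\sqrt n\,\pi_0$, which equals $B_Ww_W$. At this point (15) gives $\|u_W\|\le\|w_W\|$. ∎

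The next lemma uses a determinant potential, in the spirit of online row sampling (Cohen, Musco and Pachocki 2016).

**Lemma D.4 (Online Choice of Injections).** Suppose the delay vectors are arbitrary and arrive in order. Each injection can be chosen, knowing only the earlier operations, so that $B_W$ is admissible.

*Proof.* Let $\mathcal M_o=T_o^{-\top}T_o^{-1}$ and $\|U\|_o=\|T_o^{-1}U\|$. Then
$$I\preceq\mathcal M_{o-1}\preceq\mathcal M_o\preceq\omega_o^{-2}\mathcal M_{o-1},\qquad \det\mathcal M_o=\prod_{o'\le o}\omega_{o'}^{-2}.$$
Over one injection and its following delays, the product of the $\omega_o^{-1}$ is at most $2(1-1/n)^{-2n}\le20$. Hence $\det\mathcal M_o\le400^{m(k+1)}\le2^{9m(k+1)}$ throughout.

We maintain disjoint sets of *discarded* indices $Z$ and *pivots* in $[S']$, both initially empty. Just before injecting $w_{t,j}$ with $j<k$, we choose a vector $U_{t,j+1}$ as follows.

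Let $\mathcal M$ be the current matrix, and take an index $s$ that is neither discarded nor a pivot. Minimize $U^\top\mathcal MU$ over vectors supported on $Z\cup\{s\}$ with $U_s=1$. By the Schur complement formula, the minimum is the ratio of principal minors $\det\mathcal M[Z\cup\{s\}]/\det\mathcal M[Z]$.

- If the minimum is at most $2$, let $U_{t,j+1}$ be the minimizer and make $s$ its pivot.
- Otherwise, discard $s$ and repeat.

Each discard at least doubles $\det\mathcal M[Z]$, and $\mathcal M$ only increases. Since $\mathcal M\succeq I$,
$$2^{|Z|}\le\det\mathcal M[Z]\le\det\mathcal M\le2^{9m(k+1)}.$$
There are at most $mk$ pivots, so by (8) an unused index always exists.

Put $U_{t,0}=U_{t,k+1}=0$. For the injection $o$ of $w_{t,j}$, choose
$$\theta_oe_o=\frac{\alpha_j}{60}\,T_{o-1}^{-1}(U_{t,j}-U_{t,j+1}).$$
We have $\|U_{t,j+1}\|_{o-1}\le\sqrt2$ and $\|U_{t,j}\|_{o-1}\le20\sqrt2$. So $\theta_o\le21\sqrt2/60<1/2$, as required. The resulting map is
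$$B_Ww_W=\frac1{60}\sum_{t\in W}\sum_{j=1}^k(Aw_t)_j\,U_{t,j}.$$
Each $U_{t,j}$ equals $1$ at its own pivot and $0$ at all other pivots. Every $(Aw_t)_j/60$ is therefore a coordinate of $B_Ww_W$. Lemma D.3 supplies the norm bound. ∎

#### The bilevel instance

Set
$$\mu=n^{-2},\qquad h=\mu/\bar G,\qquad a=h/(\Gamma^2\bar G).$$
Let $\eta$ collect $\xi$ and the network variables of all windows. For each piece $P$, of scale $\ell_P$, introduce a variable $v_P$ in its target space. Put
$$\tilde P(\eta)=\frac h{\Gamma\bar G}P(\eta/h),\qquad \chi(v)=\sigma(2-\|v\|^2).$$
The UL variable $x$ has the dimension of $\xi$, and the LL variable is $y=(\eta,v)$. Define
$$\hat g=\frac\mu2\|\xi\|^2-\langle x,\xi\rangle+\sum_W\mathcal Q_W+\mu\sum_P\Big[\frac{\|v_P\|^2}2+\chi\Big(\frac{v_P}{h\ell_P}\Big)\Big(\frac{\|\tilde P\|^2}2-\langle v_P,\tilde P\rangle\Big)\Big],$$
$$\hat f_{\pm,s}=\frac1\Gamma\Big(\sum_dv_{P_d}\pm(v_c)_s\Big)+10a\sqrt{N^2+\|w\|^2/h^2}.$$

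**Lemma D.5 (Realization).** There are absolute constants $C_1$ and $L_0$ such that, under (9), this instance satisfies Assumption 5.2 with all constants equal to $L_0$, and $\hat g(x,\cdot)$ is $\mu/8$-strongly convex. Its hyper-objectives are $a\,\bar\psi_{\pm,s}(x/(\mu h))$, and $\Delta_0\le1$.

*Proof.* Summing (14) over windows gives $\|\eta\|^2\le8n^2\big(\frac\mu2\|\xi\|^2+\sum_W\mathcal Q_W\big)$. So without the terms containing $\chi$, the function $\hat g$ is a quadratic whose $y$-Hessian is at least $(\mu/4)I$. Its full Hessian has norm at most $C$.

Consider a piece of scale $\ell$. By Lemma D.2, we can write $\tilde P(\eta)=h\ell\vartheta\,\hat P(\eta/(h\ell))$, where $\|\nabla^j\hat P\|\le1$ for $0\le j\le3$ and
$$\vartheta=\frac{C\Lambda^D\min\{\ell,\bar G\}}{\Gamma\bar G}.$$
For large $C_1$ we have $\vartheta<1$.

The term containing $\chi$ is then $\mu(h\ell)^2\vartheta$ times a function of $(\eta,v_P)/(h\ell)$ whose first three derivatives are bounded by $C$. Its second and third derivatives are therefore bounded, respectively, by
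$$C\mu\vartheta\le C\mu\Lambda^D/\Gamma,\qquad C\mu\vartheta/(h\ell)\le C\Lambda^D/\Gamma.$$
For large $C_1$, the sums over the $D+1$ pieces are at most $\mu/8$ and $1$. This proves the claims about the regularity of $\hat g$.

The linear part of $\hat f_{\pm,s}$ has gradient norm $\sqrt{D+1}/\Gamma\le1$. Its other term has gradient norm at most $10a/h\le10$ and Hessian norm at most $10a/(h^2N)\le10$.

To find $y^*(x)$, set $\xi=x/\mu$, put each network at the zero given by Lemma D.3, and set $v_P=\tilde P(\eta)$. Since $\|\tilde P\|<h\ell_P$, each bracket in $\hat g$ equals $\frac12\|v_P-\tilde P\|^2$ near this point. The point is thus critical, and by strong convexity it is $y^*(x)$. Equation (13) now gives the hyper-objectives.

Finally, $|H_{[N]}|\le4\Lambda^DN$ everywhere and $c=0$ at the origin. So $\Delta_0\le8\Lambda^DNa=8\Lambda^D/\Gamma^2\le1$. ∎

By (7), $\mu/8\ge L_0/\kappa$, so Assumption 5.1 holds. The instance presented to the algorithm is
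$$g(x,y)=\hat g(X^\top x,Y^\top y)+\tfrac12\|y-YY^\top y\|^2,\qquad f^{(\pm,s)}(x,y)=\hat f_{\pm,s}(Y^\top y),$$
where $X$ and $Y$ have orthonormal columns. It satisfies the same assumptions, and its hyper-objectives are $a\,\bar\psi_{\pm,s}(X^\top x/(\mu h))$.

#### The resisting oracle

To *assign* a coordinate means to choose its column of $X$ or $Y$. The column is chosen orthogonal to all previously chosen columns, and to the corresponding parts of all query points and directions seen so far. This is possible once $p$ and $q$ exceed the number of coordinates by $2(Q_f+Nkn+1)$. As a result, every query has zero component on all coordinates assigned after it is made.

We answer $Nkn$ LL queries, adding dummy queries if the algorithm stops sooner. They are divided into *phases* $(t,j)$ of $n$ queries each, for $t\in[N]$ and $0\le j<k$, in lexicographic order.

At the start of phase $(t,j)$, we define the remaining injections up to and including that of $w_{t,j}$, using Lemma D.4. We then extend the set of assigned coordinates to consist of:

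- all $v_P$;
- $z_{t'}$ and $w_{t'}$ for $t'<t$, and $w_{t,0},\dots,w_{t,j}$, together with the matching coordinates of $x$;
- $u_W$ and $\pi_0$ for the window containing $t$ and all earlier windows;
- $\zeta_o$ for every operation defined so far.

We show that the answers during this phase do not depend on any later choice.

*Terms outside the networks.* The functions $\hat f_{\pm,s}$ and $\hat g-\sum_W\mathcal Q_W$ are fixed in advance. Consider a point supported on assigned coordinates, so that $z_{t'}=0$ for $t'\ge t$.

Let $I$ be a block starting after $t$, and let $I'$ be the largest block with the same starting index. Then $I'$ is neither the root nor a first child, and its preceding sibling ends at an index at least $t$. Hence $\Theta_{I'}$ vanishes locally, and so does $\Pi_I$. Later stages and later windows therefore contribute nothing through their gates.

Since $w_{t,k}=0$, the term $\sigma(w_{t,k})(1+\sin z_t)$ has zero gradient. Gates, latches, ramps and functions of $\|w\|^2$ all have zero partial derivative in any coordinate that equals zero.

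Thus the gradients of these fixed functions map the subspace of assigned coordinates into itself. Differentiating along that subspace shows the same for their Hessian-vector products. Their contributions to all answers, including the answers to UL queries, involve only assigned columns. The same is true of $\frac12\|y-YY^\top y\|^2$.

*The networks.* Earlier windows are fully defined and assigned. In later windows, all variables and inputs are zero at the query.

In the current window, suppose that $o$ operations are defined and an LL query arrives. Let $y$ and $y'$ be the coordinates of its point and its direction. Choose the next delay vector $e_{o+1}$ parallel to $\pi_o(y)$, and then $e_{o+2}$ parallel to $\pi_{o+1}(y')$. If the vector in question is zero, choose any unit vector.

Assign $\zeta_{o+1}$ and $\zeta_{o+2}$ now, so that both vanish at $y$ and $y'$. Then
$$\pi_{o+2}(y)=\pi_{o+2}(y')=0.$$
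All later $\zeta$'s and inputs vanish at $y$ and $y'$. Whatever the later operations are, all later residuals $R_{o'}$ and the terminal vector $\pi_{\bar o}$ vanish there too.

Since $\mathcal Q_W$ is a quadratic form, its Hessian applied to $y'$ is its gradient at $y'$. Its value, gradient and Hessian-vector product therefore involve only linear forms that are already defined, in coordinates that are already assigned. The $n$ queries of the phase use exactly its $2n$ delays.

*Conclusion.* After the last phase, treat the output $x_{\rm out}$ as one more query. Then define the last injection and assign all remaining coordinates, including the coordinate of $x$ that matches $z_N$. The completed instance agrees with every answer given, so the deterministic algorithm outputs $x_{\rm out}$ on it. All $B_W$ are admissible by Lemma D.4.

The normalized point $X^\top x_{\rm out}/(\mu h)$ has $z_N=0$. Our constants give $L_\phi\ge\kappa^3\ge n^6$. So by (7), every $x$ within $\sqrt\epsilon/L_\phi$ of $x_{\rm out}$ has normalized coordinate
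$$|z_N|\le\sqrt\epsilon\,\bar Gn^4/L_\phi\le1<N.$$
If such an $x$ satisfied (1), the two quantities in Lemma D.1 would be at most
$$\frac{\sqrt\epsilon\,\mu h}a=\frac{\sqrt\epsilon\,\Gamma^2\bar G}{n^2}\le\epsilon_0,\qquad \frac\epsilon{L_\phi a}\le\frac{\epsilon\,\Gamma^2\bar G^2}{n^4}\le1.$$
This contradicts that lemma.

By (7) and (8), the number of LL queries answered is
$$Nkn=n^3\bar G^2k\ \ge\ \frac{\kappa^{7/2}\epsilon^{-1}\Xi}{C\,\Gamma^6}.$$
Since $\Gamma=\log_2^{C_2}(\kappa/\epsilon)$, Theorem 5.6 follows. ∎
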